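# Doubly Logarithmic Bounds for Tuning Elastic Net Logistic Regression Across Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many problem instances are needed to tune the $\ell_1$ and $\ell_2$ coefficients of logistic regression together, a question left open by Balcan, Nguyen and Sharma (NeurIPS 2023). Instances have $p$ bounded features and arbitrarily many examples, and are scored by the logistic validation loss. The $\ell_1$ coefficient lies in a fixed interval away from zero, and the $\ell_2$ coefficient lies in $[\mu,1]$. With $\omega=\log(p/\mu)$, we prove that $O(p\log(1+\omega/p)/\epsilon^2)$ instances suffice for accuracy $\epsilon$. For $\omega$ above an absolute constant, we prove lower bounds for uniform convergence and, at constant accuracy, for every learner. They match the upper bound up to constants, except for a factor $O(\log\log p)$ when $p<\omega<p\log^2p$. In particular, for $\mu\le e^{-p^2}$ the cost at constant accuracy is $\Theta(p\log\log(1/\mu))$. The $O(p)$ bound for the squared loss therefore fails for the logistic loss, but only by a doubly logarithmic factor. We obtain similar bounds for the pure $\ell_1$ penalty on full-rank designs, in terms of conditioning or bit length.

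## 1 Introduction

Logistic regression is commonly fitted with the Elastic Net penalty [1]. Given examples $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$ and the loss $\varphi(z)=\log(1+e^{-z})$, one computes

$$\hat\beta(\lambda)=\operatorname*{argmin}_{\beta\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\varphi(y_ix_i^\top\beta)+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2. \tag{1}$$

The first penalty selects features. The second stabilizes the fit when features are nearly collinear, and its coefficient is often very small. In the *data-driven* setting [2], a learner sees related instances of (1), each with a validation set, and must choose one $\lambda$ for future instances. How many instances does it need, and what does it cost to allow very small $\lambda_2$?

For the squared loss, Balcan, Nguyen and Sharma [3] show that the validation loss class has pseudo-dimension $\Theta(p)$, so small $\lambda_2$ costs nothing beyond $O(p)$. For the logistic loss they analyze an approximate solution path with one penalty at a time, and they ask about tuning both.

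We answer this question for the exact minimizer. We assume bounded features, logistic validation loss, $\lambda_1$ in a fixed interval away from zero, and $\lambda_2\in[\mu,1]$. Put $\omega=\log(p/\mu)$. When $\omega$ exceeds an absolute constant, a small constant accuracy requires the following numbers of instances.

| Regime | Instances needed |
|---|---|
| $\omega\le p$ | $\Theta(\omega)$ |
| $p<\omega<p\log^2p$ | $\Omega(p)$ and $O(p\log\log p)$ |
| $\omega\ge p\log^2p$ | $\Theta(p\log(1+\omega/p))$ |

A union bound over a fine grid gives $O(\omega)$. This is optimal down to $\mu\approx e^{-p}$. For much smaller $\mu$, the true dependence on $\omega$ is exponentially weaker, although it remains unbounded. Under the assumptions above, this paper contributes the following.

- We bound the fat-shattering dimension of the validation loss class (Theorem 3.2) and derive a learning guarantee (Theorem 3.3). Neither depends on the training or validation size. The main tool is a Bézout-type bound for holomorphic systems with explicit dependence on the dimension (Lemma 3.1).
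- We construct logistic regression instances in which each additional feature multiplies the number of oscillations of the solution path (Theorem 3.4). The oscillations have constant height, so they give sample complexity lower bounds (Theorem 3.5).
- For the pure $\ell_1$ penalty, the same upper bound holds if $\mu$ bounds the smallest eigenvalue of the Gram matrix from below. The lower bounds hold too when $\mu\le p^{-3}$ (Theorem 4.1). For full-rank $b$-bit data with at most $2^b$ training examples, the cost at constant accuracy is $\Theta(p\log b)$ for large $b\ge p^2$ (Corollary 4.2).

### 1.1 Related work

**Tuning regularized linear models.** The framework is due to Balcan, Khodak, Sharma and Talwalkar [2]. For logistic regression with one penalty and $m$ validation examples, [3] bounds the pseudo-dimension of Rosset's approximate path [10], with step size $\epsilon$, by $O(m^2+\log(1/\epsilon))$. This guarantee was recovered in [4], and the bound was improved to $O(\log(m/\epsilon))$ by Goyal et al. [5], who also analyze a sampling algorithm with general regularizers. Section 4 shows that, for $\ell_1$, such approximations cannot be uniform over instances. For least squares, [6] gives distribution-dependent bounds and [9] studies computational hardness.

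**Structured bilevel objectives.** Le, Nguyen and Nguyen [7] and Nguyen and Nguyen [8] give upper and lower bounds for piecewise polynomial objectives. Their lower bounds use objectives designed for the purpose. Replacing $\varphi$ by a polynomial of degree $O(\omega)$ suggests an upper bound of $O(p\log\omega)$ by such methods. At $\omega=p\log^2p$ this would be $O(p\log p)$, whereas the answer is $\Theta(p\log\log p)$.

**Techniques.** Bézout's theorem fails for holomorphic maps [15]. It can be restored under lower bounds on the Jacobian [16] or by counting zeros coarsely [17]. We prove the version we need using the classical Bezoutian and the fact that nearly diagonal matrices have high rank (see [18]). We count sign patterns in the spirit of [19]. Our lower bound borrows the separation of scales of Mairal and Yu [11], bit extraction and composition of oscillations from neural network theory [12, 13], and the approximation of polynomials by sigmoids [14].

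## 2 Problem setting

We multiply each feature vector by its label, so labels are implicit. An instance $P$ consists of training vectors $x_1,\dots,x_n$ and validation vectors $x'_1,\dots,x'_m$ in $\mathbb R^p$, where $p\ge2$. The sizes $n,m\ge1$ are arbitrary and may vary between instances. Define

$$L_P(\beta)=\frac1n\sum_i\varphi(x_i^\top\beta),\qquad V_P(\beta)=\frac1m\sum_i\varphi(x_i'^\top\beta),\qquad G_P=\frac1n\sum_ix_ix_i^\top .$$

The validation loss is $h(\lambda,P)=V_P(\hat\beta_P(\lambda))$, where $\hat\beta_P$ is given by (1).

**Assumption 1** (Bounded features). All training and validation vectors lie in $[-1,1]^p$.

**Assumption 2** (Search range). $\lambda\in\Lambda_\mu=[\lambda_{\min},1]\times[\mu,1]$, where $\lambda_{\min}\in(0,1/10]$ is fixed and $0<\mu\le1/2$.

Both assumptions apply throughout, except that Section 4 sets $\lambda_2=0$. Constants $c,C>0$, including implicit ones, depend at most on $\lambda_{\min}$. Put $B=1/\lambda_{\min}$. Comparison with $\beta=0$ gives $\|\hat\beta\|_1\le(\log2)/\lambda_1$, so $0\le h\le B+1$. Also, $V_P$ is 1-Lipschitz for $\|\cdot\|_1$.

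Let $\mathcal H_\mu=\{h(\lambda,\cdot):\lambda\in\Lambda_\mu\}$. Its worst-case deviation on $T$ i.i.d. instances is

$$\operatorname{Dev}_T(\mathcal H_\mu)=\sup_{\mathcal D}\ \mathbb E\sup_\lambda\Big|\frac1T\sum_{i=1}^Th(\lambda,P_i)-\mathbb E_{P\sim\mathcal D}h(\lambda,P)\Big|.$$

The *excess loss* of $\hat\lambda$ is $\mathbb E_Ph(\hat\lambda,P)-\min_\lambda\mathbb E_Ph(\lambda,P)$.

Instances $P_1,\dots,P_N$ are *$\gamma$-shattered* if there are thresholds $r_i$ such that every $\sigma\in\{\pm1\}^N$ has a witness $\lambda$ with $\sigma_i(h(\lambda,P_i)-r_i)\ge\gamma$ for all $i$. The largest such $N$ is $\operatorname{fat}_\gamma$. Finally, let

$$\omega=\log\frac p\mu,\qquad D=p\log\Big(1+\frac\omega p\Big),\qquad D_-=D_-(p,\omega)=\min\{p,\omega\}+p\log\Big(1+\frac{\omega}{p\log p}\Big).$$

If $\omega\le p$ or $\omega\ge p\log^2p$, then $D\le2D_-$. Otherwise $D\le D_-\log(1+\log^2p)$.

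## 3 Bounds for Elastic Net logistic regression

### 3.1 A Bézout bound from the Jacobian determinant

For a holomorphic map $F$ from a convex open subset of $\mathbb C^k$ to $\mathbb C^k$, put

$$M(z,w)=\int_0^1DF(w+t(z-w))\,dt.$$

Then $F(z)-F(w)=M(z,w)(z-w)$. The function $\det M$ is a *Bezoutian* of $F$.

**Lemma 3.1.** *Fix a norm on $\mathbb C^k$ and a point $z_0$. Let $F$ be holomorphic on $Z=\{\|z-z_0\|<4\}$, with $|\det M|\le K$ on $Z\times Z$ for some $K>0$. For $E\ge0$, at most $(9(1+E/k))^k$ zeros of $F$ satisfy $\|z-z_0\|\le1$ and $|\det DF(z)|\ge Ke^{-E}$.*

*Proof.* Rescale so that $K=1$, and let $R=\lceil2E\rceil+k$. Suppose there are $N=\binom{R+k}k+1\le2^{R+k}$ such zeros $z_i$. Since $M(z_i,z_j)(z_i-z_j)=0$, the matrix $(\det M(z_i,z_j))_{i,j}$ is diagonal. Its diagonal entries have modulus at least $e^{-E}$.

Let $T_j$ be the degree-$R$ Taylor polynomial of $\det M(\cdot,z_j)$ at $z_0$. By Cauchy's estimate on complex lines through $z_0$, its error on the unit ball is at most $4^{-R}/3$. As $N4^{-R}\le e^{-E}$, the matrix $(T_j(z_i))_{i,j}$ is strictly diagonally dominant, hence invertible. But the $T_j$ lie in a space of dimension $N-1$, a contradiction. Finally, $\binom{R+k}k\le(e(R+k)/k)^k\le(9(1+E/k))^k$. $\square$

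The system $z_j^d=1$, $j\in[k]$, with the maximum norm shows that the lemma is sharp up to a factor $C^k$.

### 3.2 Upper bound

**Theorem 3.2.** *For every $\gamma\in(0,1]$,*

$$\operatorname{fat}_\gamma(\mathcal H_\mu)=O\Big(p\log\Big(1+\frac1p\log\frac p{\mu\gamma}\Big)\Big).$$

*Proof Sketch.* Each shattering pattern determines a compact set of values of $\lambda$. Its lowest point solves a system involving at most two instances and $2p+2$ unknowns. The Hessian of the training objective can have determinant as small as about $\mu^p$, but a comparable factor appears in the upper bound on the Bezoutian. The two cancel, so Lemma 3.1 applies with $E=O(p+\log(p/(\mu\gamma)))$. Appendix B has the full proof. $\square$

**Theorem 3.3.** *We have $\operatorname{Dev}_T(\mathcal H_\mu)=O(\sqrt{D/T})$. For every distribution and $\epsilon,\delta\in(0,1)$, empirical risk minimization on $O((D+\log(1/\delta))/\epsilon^2)$ instances has excess loss at most $\epsilon$ with probability at least $1-\delta$.*

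*Proof.* Theorem 3.2 gives $\operatorname{fat}_\gamma=O(D+\log(1/\gamma))$. By symmetrization, Dudley's integral and Theorem A.1,

$$\operatorname{Dev}_T\le\frac C{\sqrt T}\int_0^1\sqrt{(D+\log(1/\gamma))\log(2/\gamma)}\,d\gamma=O(\sqrt{D/T}).$$

The excess loss is at most twice the uniform deviation, which concentrates by McDiarmid's inequality. $\square$

### 3.3 Lower bound

The construction uses one validation example and varies only $\lambda_1$.

**Theorem 3.4.** *There are absolute constants $c,\omega_0>0$ with the following property. If $\omega\ge\omega_0$, there are $N\ge\max\{2,cD_-\}$ training sets, with solutions $\hat\beta_i$, and a vector $x'\in\{0,\pm1\}^p$ such that every $\sigma\in\{\pm1\}^N$ has a value $\lambda_\sigma\in[1/10,1/5]$ with*

$$\sigma_i\,x'^\top\hat\beta_i(\lambda_\sigma,\mu)\ge1/16\quad\text{for all }i\in[N]. \tag{2}$$

*Proof Sketch.* On the positive orthant, the $\ell_1$ penalty sees only the sum $u_0$ of the coefficients. We attach coordinates $u_1,\dots,u_k$ through groups of examples of rapidly decreasing weight. The optimality condition for $u_j$ has a solution $u_{j-1}$ in each of $d$ prescribed windows, so the path visits all $d^{k+1}$ combinations of windows. Each instance then reads one bit of one window index. The ridge term is harmless when $\omega\ge Cpd^3\log p$. For smaller $\omega$ we take $d=2$ and use the kinks of the $\ell_1$ norm. Appendix C has the full proof. $\square$

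**Theorem 3.5.** *If $\omega\ge\omega_0$, then:*

1. *$\operatorname{fat}_{1/40}(\mathcal H_\mu)=\Omega(D_-)$.*
2. *$\operatorname{Dev}_T(\mathcal H_\mu)=\Omega(\min\{1,\sqrt{D_-/T}\})$ for all $T\ge1$.*
3. *Every learner with expected excess loss at most $1/80$ on all distributions needs $\Omega(D_-)$ instances.*

*Proof.* Let $P_i^\pm$ have the $i$th training set and the single validation example $x'$ with label $\pm1$. By (2), the parameter $(\lambda_\sigma,\mu)$ satisfies $\sigma_i(\log2-h(\cdot,P_i^+))\ge1/40$. This proves part 1.

For part 2, take $\mathcal D$ uniform on the $P_i^+$, and let $n_i$ count the draws of $P_i^+$. The signed deviation is $\sum_i(n_i/T-1/N)(h(\lambda,P_i^+)-\log2)$. A suitable $\sigma$ makes it at least $\frac1{40}\sum_i|n_i/T-1/N|$. If $T<N$, each $n_i$ vanishes with probability at least $1/4$. If $T\ge N$, the inequality $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$ gives $\mathbb E|n_i-T/N|\ge c\sqrt{T/N}$.

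For part 3, draw $\sigma$ uniformly and take $\mathcal D$ uniform on the $P_i^{\sigma_i}$. The optimal loss is at most $\log2-1/40$. If index $i$ is absent from the sample, then $\sigma_i$ is independent of the learner's output. The expected loss on that index is then at least $\log2$, since $\varphi(z)+\varphi(-z)\ge2\log2$. The expected excess loss is therefore at least $1/40-(T/N)\log2$, which exceeds $1/80$ for $T\le N/80$. $\square$

## 4 Hyperparameter tuning with the pure $\ell_1$ penalty

### 4.1 Conditioning of the design

Let $\mathcal H^1_\mu$ be the class with $\lambda_2=0$ and $\lambda_1\in[\lambda_{\min},1]$, restricted to instances with $G_P\succeq\mu I$. The minimizer is unique on these instances.

**Theorem 4.1.** *Theorems 3.2 and 3.3 hold for $\mathcal H_\mu^1$. If $\mu\le p^{-3}$ and $\omega$ exceeds an absolute constant, so does Theorem 3.5.*

The proofs for this section are in Appendix D. The theorem limits how far the approximation method of [3] can go. Take $p=2$ and $m=1$, and let $\mu\to0$. Without a condition on $G_P$, the deviation stays above a positive constant for every $T$, and every class within uniform distance $1/80$ of the $\ell_1$ class has infinite pseudo-dimension. The $\ell_1$ case of [3, Theorem 4.4] therefore cannot give a rate that tends to zero uniformly over distributions. The path approximation error used there must be allowed to depend on the instances.

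### 4.2 Data of finite precision

**Corollary 4.2.** *Consider the pure $\ell_1$ class on instances whose training matrix has full column rank, at most $2^b$ rows, and entries in $2^{-b}\mathbb Z\cap[-1,1]$, where $b\ge1$ is an integer. Then*

$$\operatorname{Dev}_T=O\Big(\sqrt{p\log(1+b+\log p)/T}\Big).$$

*If $b\ge p^2$ and $b$ exceeds an absolute constant, then $\operatorname{Dev}_T=\Theta(\min\{1,\sqrt{p\log b/T}\})$, and $\Theta(p\log b)$ instances are necessary and sufficient for expected excess loss $1/80$.*

## 5 Conclusion and future work

With bounded features and the $\ell_1$ coefficient bounded away from zero, the cost of tuning Elastic Net logistic regression grows first as $\log(1/\mu)$ and eventually as $p\log\log(1/\mu)$.

Our bounds leave a factor $O(\log\log p)$ when $p<\omega<p\log^2p$. It arises because the coordinates of our construction share a constant $\ell_1$ budget. We prove the $1/\epsilon^2$ dependence optimal for uniform convergence, but not for arbitrary learners. We also do not determine the dependence on $\lambda_{\min}$ or treat the 0-1 validation loss.

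## A Classical results

**Theorem A.1** ([20]). *There are absolute constants $c,C$ such that any class $\mathcal F$ of functions bounded by 1 has an $L_2(\nu)$ cover of radius $\gamma\in(0,1)$ and size at most $(2/\gamma)^{C\operatorname{fat}_{c\gamma}(\mathcal F)}$, for every probability measure $\nu$.*

**Theorem A.2** (Area formula, [21]). *If $\Phi$ is a $C^1$ map from an open subset of $\mathbb R^2$ to $\mathbb R^2$ and $U$ is a measurable subset of its domain, then $\int\#(U\cap\Phi^{-1}(v))\,dv=\int_U|\det D\Phi|$.*

**Theorem A.3** (Poincaré–Miranda, [22]). *Let $f_1,\dots,f_k$ be continuous on a box in $\mathbb R^k$. If each $f_j$ is positive on one of the two faces normal to the $j$th axis and negative on the other, then the $f_j$ have a common zero.*

## B Lemmas and proof details for the upper bound

Let $P_1,\dots,P_N$ be $\gamma$-shattered with thresholds $r_i\in[0,B+1]$. Put

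$$\eta=c_1\mu\gamma^2/p^2,\qquad\Lambda'=[\lambda_{\min}/2,2]\times[\mu/2,2],\qquad Y=p\log\Big(2+\frac{\log(1/\eta)}p\Big),$$

where $c_1$ is a sufficiently small constant.

### B.1 Branches and tests

Fix an instance $P_i$ and a vector $s\in\{0,\pm1\}^p$ with support $S$. Identify $\mathbb R^S$ with the vectors supported on $S$. The *branch* $\beta_s(\lambda)$ minimizes $L(\beta)+\lambda_1s^\top\beta+\lambda_2\|\beta\|_2^2$ over $\mathbb R^S$. It is the unique solution of

$$\nabla_SL(\beta)+\lambda_1s+2\lambda_2\beta=0. \tag{3}$$

The branch is analytic for $\lambda_2>0$, and $\partial\beta_s/\partial\lambda_1=-A^{-1}s$ with $A=\nabla_S^2L(\beta)+2\lambda_2I$.

A *test* is a function $g(\lambda)=\Psi(\beta_s(\lambda),\lambda)$, where $\Psi$ is one of the following.

- Optimality tests: $-s_j\beta_j$ for $j\in S$; $\pm\partial_jL(\beta)-\lambda_1$ for $j\notin S$; and $s^\top\beta-B$.
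- Loss tests: $\gamma-\sigma_i(V(\beta)-r_i)$ for $\sigma_i=\pm1$.
- Four range tests, which use no branch: $\lambda_{\min}-\lambda_1$, $\lambda_1-1$, $\mu-\lambda_2$ and $\lambda_2-1$.

Over all instances and branches there are $K_0\le4+N3^p(2p+3)$ tests. If $\lambda\in\Lambda_\mu$ and $s=\operatorname{sign}\hat\beta(\lambda)$, then $\hat\beta(\lambda)=\beta_s(\lambda)$ and the optimality tests are nonpositive. The next lemma is an approximate converse.

**Lemma B.1.** *If $\lambda\in\Lambda'$ and all optimality tests of a branch are at most $\eta$, then $\|\beta_s(\lambda)\|_1\le B+1$ and $\|\beta_s(\lambda)-\hat\beta(\lambda)\|_1\le\gamma/2$.*

*Proof.* Write $\beta=\beta_s(\lambda)$. We have $\|\beta\|_1\le s^\top\beta+2p\eta\le B+1$.

Choose $\xi\in[-1,1]^p$ equal to $s$ on $S$, with $|\partial_jL(\beta)+\lambda_1\xi_j|\le\eta$ for $j\notin S$. Let $f$ be the objective in (1). Let $f_\xi\le f$ be obtained by replacing the $\ell_1$ norm with the linear form $\xi$. Then $\|\nabla f_\xi(\beta)\|_\infty\le\eta$, so strong convexity gives

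$$f_\xi(\beta)+4p\eta\ge f(\beta)\ge f_\xi(\hat\beta)\ge f_\xi(\beta)-\eta\|\hat\beta-\beta\|_1+\lambda_2\|\hat\beta-\beta\|_2^2 .$$

Since $\|\hat\beta\|_1\le2B$, we get $\|\hat\beta-\beta\|_1^2\le Cp^2\eta/\mu\le\gamma^2/4$. $\square$

### B.2 Counting intersections and tangencies

Write $\partial_1=\partial/\partial\lambda_1$. For tests $g,\tilde g$ and numbers $q,\tilde q\in[0,1]$, consider maps of the two forms

$$\Phi=(g-q\lambda_1,\ \tilde g-\tilde q\lambda_1)\qquad\text{or}\qquad\Phi=(g-\lambda_1\partial_1g,\ \partial_1g). \tag{4}$$

Call $\lambda\in\Lambda'$ *admissible* if the branches used by $\Phi$ have $\ell_1$ norm at most $B+1$ at $\lambda$.

**Lemma B.2.** *For each map in (4) and each $v\in\mathbb R^2$, at most $e^{CY}$ admissible points satisfy $\Phi(\lambda)=v$ and $|\det D\Phi(\lambda)|\ge\eta^2$.*

*Proof.* **Step 1: the system.** Use the unknown $z=(\beta,\tilde\beta,\lambda)\in\mathbb C^S\times\mathbb C^{\tilde S}\times\mathbb C^2$, of dimension $k\le2p+2$. An unused branch has empty support, and a branch used twice gets two copies of its variables. Since

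$$\partial_1g=\partial_{\lambda_1}\Psi-\nabla_\beta\Psi^\top A^{-1}s,$$

we can write $\Phi(\lambda)=\Xi(\beta_s(\lambda),\beta_{\tilde s}(\lambda),\lambda)$ for an explicit map $\Xi$. Let $F$ consist of the left sides of (3) for both branches, followed by $\Xi-v$. Each point to be counted gives a real zero of $F$. Implicit differentiation and the Schur complement show that, at this zero,

$$\det DF=\det A\cdot\det\tilde A\cdot\det D\Phi. \tag{5}$$

**Step 2: localization.** These zeros lie in the real set $\{\|\beta\|_1,\|\tilde\beta\|_1\le B+1\}\times\Lambda'$. For a center $z_0$ in this set, with last coordinate $\lambda_2^0$, use the norm

$$\|z\|=16\max\{\|\beta\|_1,\|\tilde\beta\|_1,|\lambda_1|,|\lambda_2|/\lambda_2^0\}.$$

By the volume bound on covering numbers, $C^p\log(2/\mu)\le e^{CY}$ unit balls of this kind cover the set. Fix one of them.

On the complex ball of radius 8, every margin $\zeta=x^\top\beta$ has $|\operatorname{Im}\zeta|\le1/2$, and $|\lambda_2-\lambda_2^0|\le\lambda_2^0/2$. In that strip $|\varphi'|\le1$. Moreover, $\varphi''(\zeta)=1/(2+2\cosh\zeta)$ has positive real part and modulus at most $1/2$. Thus $A$, and any average of its values, has the form

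$$\bar A=\frac1n\sum_ic_i\,x_{i,S}x_{i,S}^\top+c'I,\qquad\operatorname{Re}c_i>0,\quad|c_i|\le\tfrac12,\quad\operatorname{Re}c'\ge\lambda_2^0,\quad|c'|\le3\lambda_2^0. \tag{6}$$

The Hermitian part of $\bar A$ is at least $(\mu/2)I$, so $\|\bar A^{-1}\|\le2/\mu$. Hence $\Xi$ is holomorphic and bounded by $Cp/\mu$ on this ball. By Cauchy's estimate, its partial derivatives are bounded by $Cp/\mu^2$ on the ball of radius 4.

**Step 3: the determinants.** On the ball of radius 4, $M(z,w)$ consists of two diagonal blocks of the form (6), bordered by two rows and two columns with entries at most $Cp/\mu^2$. The $2\times2$ Schur complement therefore has determinant at most $(Cp/\mu)^C$ in modulus.

By Cauchy–Binet, $\det\bar A$ is a polynomial in the $c_i$ and $c'$ with nonnegative coefficients. So $|\det\bar A|\le3^p\det(G_S+\lambda_2^0I)$, where $G_S$ is the principal submatrix of the Gram matrix. With

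$$\Delta=\det(G_S+\lambda_2^0I)\det(\tilde G_{\tilde S}+\lambda_2^0I),$$

we obtain $|\det M|\le9^p(Cp/\mu)^C\Delta$.

At an admissible real zero in the unit ball, $A\succeq\varphi''(B+1)(G_S+\lambda_2^0I)$, and likewise for $\tilde A$. By (5), $|\det DF|\ge C^{-p}\eta^2\Delta$. Lemma 3.1 now applies with $E=O(p+\log(1/\eta))$. Its bound increases with $k$, so each ball contains at most $e^{CY}$ of the points. Summing over the balls proves the lemma. $\square$

### B.3 Proof of Theorem 3.2

For each test $g$, draw $o_g$ and $q_g$ independently and uniformly from $[0,\eta/3]$. Say that $g$ *passes* at $\lambda$ if $g(\lambda)\le o_g+q_g\lambda_1$. The range tests force $0<\lambda_1\le2$. All these slacks then lie in $[0,\eta]$, and $\lambda$ lies in the interior of $\Lambda'$.

For each $\sigma\in\{\pm1\}^N$, fix a witness and the sign vectors of the $N$ solutions there. Let $C_\sigma$ be the set of $\lambda$ that pass the range tests, the optimality tests of these $N$ branches, and their loss tests with signs $\sigma_i$. This set is compact and contains the witness. By Lemma B.1, its points satisfy

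$$\sigma_i(h(\lambda,P_i)-r_i)\ge\gamma-\eta-\gamma/2>0.$$

The sets $C_\sigma$ are therefore disjoint.

Choose a point of $C_\sigma$ with least $\lambda_2$. At least one test is tight there.

- If two tests $g,\tilde g$ are tight, the point solves $\Phi=(o_g,o_{\tilde g})$ for the first map in (4), with slopes $q_g,q_{\tilde g}$.
- If only $g$ is tight, then $\partial_1g=q_g$. Otherwise the implicit function theorem would let us decrease $\lambda_2$ inside $C_\sigma$. So the point solves $\Phi=(o_g,q_g)$ for the second map in (4).

In both cases the point is admissible. There are at most $K_0^2$ such equations. Each has a right side uniform on $[0,\eta/3]^2$, after conditioning on the slopes in the first case.

As $\Lambda'$ has area at most 4, Theorem A.2 bounds the expected number of solutions of each equation with $|\det D\Phi|<\eta^2$ by 36. Lemma B.2 bounds the other admissible solutions. Taking expectations gives

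$$2^N\le K_0^2(36+e^{CY}),$$

and hence $N=O(Y)$.

We also have $N=O(\log(1/\eta))$. Indeed, suppose $\lambda,\lambda'\in\Lambda_\mu$ differ by at most $\eta$ in each coordinate. Their objectives differ by at most $\eta(B+B^2)$ on $\{\|\beta\|_1\le B\}$, so

$$\mu\|\hat\beta(\lambda)-\hat\beta(\lambda')\|_2^2\le2\eta(B+B^2).$$

Their validation losses then differ by at most $\gamma$, so they cannot witness different patterns. Thus $2^N\le(1+1/\eta)^2$.

Finally, $\log(1/\eta)=O(\log(p/(\mu\gamma)))$. Use the second bound when $\log(p/(\mu\gamma))\le p$ and the first otherwise. $\square$

## C Lemmas and proof details for the lower bound

Constants in this appendix are absolute. An example included with both labels contributes

$$\psi(z)=\tfrac12(\varphi(z)+\varphi(-z))=\log(2\cosh(z/2)).$$

The function $\psi$ is even and convex, with $|\psi'|\le1/2$ and $\frac14-\frac{z^2}{16}\le\psi''(z)\le\frac14$.

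### C.1 Polynomial gates

Let $\|Q\|$ denote the sum of the absolute values of the coefficients of a polynomial $Q$. For nodes $\xi_1,\dots,\xi_l\in[\theta,1]$ at mutual distance at least $\theta$, the odd Lagrange polynomials satisfy

$$\Big\|\frac u{\xi_r}\prod_{s\ne r}\frac{u^2-\xi_s^2}{\xi_r^2-\xi_s^2}\Big\|\le\theta^{-2l}. \tag{7}$$

A *gate* with gain $\alpha\in(0,1/2]$ is a function

$$\Gamma(u,y)=\tfrac12\psi(\alpha y)+\tfrac12\sum_i\pi_i\psi(\chi_iu+\alpha y),$$

where $(\pi_i)$ is a probability vector and $|\chi_i|\le1/2$.

**Lemma C.1.** *Let $d\ge2$ and $0<\nu\le(2d)^{-d}$. Let $Q$ be an odd polynomial of degree at most $2d+1$ with $\|Q\|\le1/\nu$. There is a gate with $O(d)$ terms and gain $\alpha\ge\nu^{Cd}$ such that*

$$\big|4\alpha^{-2}\partial_y\Gamma(u,y)-(y-Q(u))\big|\le\nu\qquad\text{on }[-1,1]^2.$$

*Proof.* The partial fraction expansion of $\tanh$ gives

$$\psi'(z)=\sum_{l\ge1,\ l\text{ odd}}\frac{2z}{z^2+\pi^2l^2}=\sum_{j\ge0}\tau_jz^{2j+1},\qquad10^{-j-1}\le|\tau_j|\le1.$$

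Write $Q=\sum_{j\le d}Q_ju^{2j+1}$ and let $0<\delta\le1/2$. By (7) with nodes $i/(d+1)$, there are $c_1,\dots,c_{d+1}$ with

$$\sum_ic_i\Big(\frac i{d+1}\Big)^{2j+1}=-\frac{\delta^{2d-2j}Q_j}{\tau_j}\quad(0\le j\le d),\qquad\sum_i|c_i|\le Z:=\nu^{-C}.$$

The bound $Z$ does not depend on $\delta$. Set

$$\delta=\frac\nu{6Z},\qquad\alpha=\frac{2\delta^{2d+1}}Z,\qquad\pi_i=\frac{|c_i|}Z,\qquad\chi_i=\operatorname{sign}(c_i)\frac{\delta i}{d+1},$$

and put the remaining probability on $\chi_0=0$. For $|u|\le1$, the Taylor series gives

$$\Big|\sum_i\pi_i\psi'(\chi_iu)+\frac\alpha2Q(u)\Big|\le2\delta^{2d+3}.$$

For $|\chi|\le\delta$ and $|y|\le1$, the bounds on $\psi''$ give $|\psi'(\chi u+\alpha y)-\psi'(\chi u)-\alpha y/4|\le\alpha\delta^2$. The error in the statement is thus at most $2Z\delta^2+4\delta^2\le\nu$. $\square$

### C.2 A chain of oscillations

A *weighted loss* on $\mathbb R^{p_0}$ is a finite sum $\sum_lw_l\varphi(x_l^\top\beta)$ with $x_l\in[-1,1]^{p_0}$, $w_l\ge0$ and $\sum_lw_l\le3/5$.

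**Proposition C.2.** *In each case below there are weighted losses $L_1,\dots,L_N$ on $\mathbb R^{p_0}$, each with $O(p_0d)$ terms, a linear form $y$ with coefficients in $\{0,\pm1\}$, and $\eta>0$ with the following property. Every $\sigma\in\{\pm1\}^N$ has a value $\lambda_\sigma\in[1/10,1/5]$ and vectors $\beta_i^*$ with $\|\beta_i^*\|_1\le1$ such that, whenever $\|\beta\|_1\le7$,*

$$L_i(\beta)+\lambda_\sigma\|\beta\|_1\le L_i(\beta_i^*)+\lambda_\sigma\|\beta_i^*\|_1+\eta\quad\Longrightarrow\quad\sigma_iy(\beta)\ge1/16. \tag{8}$$

*(a) For $k\ge0$ and $d\ge2$ a power of two: $p_0=k+2$, $N=(k+1)\log_2d$ and $\log(1/\eta)\le Cp_0d^3\log p_0$.*

*(b) For $k\ge1$ and $d=2$: $p_0=3k$, $N=k$ and $\log(1/\eta)\le Ck$.*

*Proof.* **Step 1: coordinates and windows.** The coordinates of $\beta$ are $u_1,\dots,u_k,\beta_+,\beta_-$. In case (b) there are also coordinates $v_j^\pm$ for $2\le j\le k$. Let $t=u_0$ be the sum of all coordinates, and let $y=\beta_+-\beta_-$. A combination of these linear forms whose coefficients have absolute sum at most 1 has its feature vector in $[-1,1]^{p_0}$. All margins below are of this kind.

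Put

$$a=\frac1{8(k+1)},\quad\theta=\frac1{4d},\quad\rho=\theta^{3d},\quad\xi_r=\frac12+r\theta\ \ (r\in[d]),\quad E_0=d^2\log\frac da.$$

The windows are

$$J_{0,r}=[\xi_r-\rho/10,\ \xi_r+\rho/10],\qquad J_{j,r}=a\,[\xi_r-\rho,\ \xi_r+\rho]\quad(j\ge1).$$

We always apply Lemma C.1 with $\nu=(a\theta)^{Cd}\le1/64$, so every gate has $\log(1/\alpha)=O(E_0)$.

**Step 2: links.** For $1\le j\le k$ we construct a convex $C^1$ function $\Gamma_j$ of $(t,u_{j-1},u_j)$, a gain $\alpha_j$, and a number $M_j$, with $M_1\ge M_2\ge\cdots$. They have the following property when the variables lie in their windows, with $t\in J_{0,2}$ in case (b).

> **(L)** At the two endpoints of each window for $u_{j-1}$, the derivative $\partial\Gamma_j/\partial u_j$ has opposite signs and modulus at least $M_j\alpha_j^2/4$. These signs do not depend on the other variables. Also, $|\partial\Gamma_j/\partial u_{j-1}|\le M_j$.

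*Smooth links* are used for all $j$ in case (a) and for $j=1$ in case (b). For $\rho'\in\{\rho,\rho/10\}$, the polynomial $u\prod_r(u^2-\xi_r^2)$ has opposite signs at $\xi_r\pm\rho'$. Its modulus there is at least $(\rho/20)(\theta/2)^{d-1}$. So a multiple $Q$ of it has $\|Q\|\le\theta^{-Cd}$ and modulus at least 3 at all these points. Let $\Gamma_j(u_{j-1},u_j)$ be the gate for $Q(u)$ if $j=1$, and for $Q(u/a)$ otherwise. Lemma C.1 gives (L) with $M_j=1$.

*Kink links* are used for $j\ge2$ in case (b), where $\xi_1=5/8$ and $\xi_2=3/4$. Put $\alpha_j=\alpha=\rho/108$, $z=(u_{j-1}-11at/12)/8$ and $z'=at/96$. Writing $\zeta_+=\max\{\zeta,0\}$, define

$$\Gamma_j=\tfrac14\big[\psi(\alpha u_j)+\psi((z+\alpha u_j)_+)+\psi((-z+\alpha u_j)_+)+\psi(-z'+\alpha u_j)\big].$$

Then $(4/\alpha)\,\partial\Gamma_j/\partial u_j$ is within $\alpha a$ of $\psi'(|z|)-\psi'(z')$. At $t=3/4$,

$$8(|z|-z')=|u_{j-1}-11a/16|-a/16,$$

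which takes the two values $\pm a\rho$ at the endpoints of each window. Moving $t$ within $J_{0,2}$ changes this quantity by at most $a\rho/10$. As $\psi''\ge1/6$ on $[-1,1]$, we get $|\psi'(|z|)-\psi'(z')|\ge a\rho/54=2\alpha a$ at the endpoints. Also $|z|\le a/8$, so $|\partial\Gamma_j/\partial u_{j-1}|\le a$. Thus (L) holds with $M_j=a$.

**Step 3: visiting every combination of windows.** Set $w_1=1/100$ and $w_{j+1}=w_j\alpha_j^2/8$. Define

$$\mathcal E_\lambda(u_0,\dots,u_k)=\tfrac12\varphi(t)+\lambda t+\sum_{j=1}^kw_j\Gamma_j.$$

Choose any $r_0,\dots,r_k\in[d]$, with $r_0=2$ in case (b), and fix $u_k\in J_{k,r_k}$. For $j\ge1$, the derivative $\partial\mathcal E_\lambda/\partial u_j$ does not involve $\lambda$. Link $j+1$, if present, contributes at most $w_jM_j\alpha_j^2/8$ to it in modulus. By (L), the derivative therefore has opposite signs on the two faces of $\prod_{l<k}J_{l,r_l}$ normal to $u_{j-1}$. Theorem A.3 gives a point $u^*$ in the chosen windows where all $k$ derivatives vanish. For $k=0$, simply take $u^*=u_0$.

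Choose $\lambda$ so that the derivative in $t$ vanishes too. This value is within $0.01$ of $1/(2(1+e^{t^*}))$, and $t^*\in[1/2,1]$. Hence $\lambda\in[1/10,1/5]$.

Let $c_0=\varphi''(7)$ and $\kappa=c_0w_{k+1}$. The terms $\varphi(t)$ and $\psi(\alpha_ju_j)$ supply strong convexity, so

$$\mathcal E_\lambda(u)\ge\mathcal E_\lambda(u^*)+\kappa\|u-u^*\|_2^2\qquad\text{on }[-7,7]^{k+1}. \tag{9}$$

Here $\log(1/\kappa)=O((k+1)E_0)$ in case (a), and $\log(1/\kappa)=O(k)$ in case (b).

**Step 4: reading one bit.** An index $i\in[N]$ specifies a level $j$ and one binary digit of $r_j-1$, with $j\ge1$ in case (b). Encode this digit as a sign $\varsigma_i(r_j)$. Every $\sigma$ corresponds to one choice of windows with $\varsigma_i(r_j)=\sigma_i$ for all $i$. Let $u^*$ and $\lambda_\sigma$ come from Step 3 for that choice.

By (7), an odd polynomial of degree less than $2d$ and norm at most $d\theta^{-2d}/8$ takes the value $\varsigma_i(r)/8$ at each $\xi_r$. Its Lipschitz constant on $[-1,1]$ is at most $\theta^{-2d-2}/64$, so it varies by at most $1/64$ within distance $\rho$ of a node. Replace its argument by $u/a$ if $j\ge1$, and let $\Gamma$ be its gate, with gain $\alpha$. By Lemma C.1, the minimizer $y^*$ of $\Gamma(u_j^*,\cdot)$ satisfies $|y^*-\sigma_i/8|\le1/32$.

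For a small constant $c_2$, set $W=c_2\kappa\alpha^2$ and

$$L_i=\tfrac12\varphi(t)+\sum_lw_l\tilde\Gamma_l+W\,\Gamma(u_j,y).$$

Here $\tilde\Gamma_l=\Gamma_l$ for smooth links. For kink links, each of the two terms $\psi(\zeta_+)$ is replaced by $\psi(\zeta+v_l^\pm/2)$. Thus $L_i$ is a weighted loss, and it does not depend on $\sigma$.

Over $v\ge0$, the minimum of $\psi(\zeta+v/2)$ is $\psi(\zeta_+)$, attained at $v=2(-\zeta)_+$. A negative $v$ lowers this term below $\psi(\zeta_+)$ by at most $|v|/4$, and the term has weight at most $1/400$. The same $v$ adds $2|v|$ to $\|\beta\|_1-t$. Since $\lambda_\sigma\ge1/10$, every $\beta$ satisfies

$$L_i(\beta)+\lambda_\sigma\|\beta\|_1\ge\mathcal E_{\lambda_\sigma}(u)+W\Gamma(u_j,y). \tag{10}$$

Take $u=u^*$ and the minimizing values $v_l^\pm$, which lie in $[0,a/2]$. The coordinates other than $\beta_\pm$ then sum to at most $2ka\le1/4$. As $t^*\ge1/2$ and $|y^*|\le1/4$, we can choose $\beta_\pm\ge0$ with $t=t^*$ and $y=y^*$. The resulting vector $\beta_i^*$ is nonnegative, has $\ell_1$ norm $t^*\le1$, and gives equality in (10).

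Suppose $\beta$ satisfies the premise of (8), and put $x=|u_j-u_j^*|$. The gate is 1-Lipschitz in its first argument, and it is strongly convex in its second on $[-7,7]$. By (9) and (10),

$$\eta\ge\kappa x^2-Wx+\frac{c_0W\alpha^2}4(y-y^*)^2\ge-\frac{W^2}{4\kappa}+\frac{c_0W\alpha^2}4(y-y^*)^2 .$$

Let $\eta$ be the minimum of $c_2W\alpha^2$ over $i$. Then $(y-y^*)^2\le5c_2/c_0\le32^{-2}$, so $\sigma_iy\ge1/16$. Finally, $\log(1/\eta)=O(\log(1/\kappa)+E_0)$, which gives the bounds in (a) and (b). $\square$

### C.3 Proof of Theorem 3.4

We first show that, for $p\ge2$ and $\omega'$ above an absolute constant, the parameters can be chosen so that

$$p_0\le p,\qquad\eta\ge4p_0e^{-\omega'},\qquad d\le\omega',\qquad N\ge\max\{2,cD_-(p,\omega')\}. \tag{11}$$

Suppose $\omega'\ge C_1p\log p$ for a large constant $C_1$. Use case (a) with $p_0=p$ and the largest power of two $d$ satisfying $C'pd^3\log p\le\omega'$, where $C'$ also absorbs $\log(4p_0)$. Then $N=(p-1)\log_2d=\Omega(D_-(p,\omega'))$.

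Otherwise $p$ is large and $D_-(p,\omega')=O(\min\{p,\omega'\})$. Use case (b) with $k=\lfloor c\min\{p,\omega'\}\rfloor$. In both cases $N\ge2$ once the constants are large enough.

Now take $\omega'=\omega$. Round the weights of $L_i$ down to rationals, changing $L_i$ by at most $\eta/4$ on $\{\|\beta\|_1\le7\}$. Realize these weights by repeating examples, and fill the remaining weight with zero vectors, which add only a constant. Replace each feature by $q=\lfloor p/p_0\rfloor$ identical copies and pad with zero features. Treat the coefficient vector of $y$ in the same way to obtain $x'$.

The solution $\hat\beta_i(\lambda_\sigma,\mu)$ has $\ell_1$ norm at most $10\log2<7$. Summing its coefficients over the copies of each feature gives $\beta\in\mathbb R^{p_0}$ with the same margins and no larger $\ell_1$ norm. Splitting $\beta_i^*$ evenly among the copies gives a competitor whose ridge penalty is at most

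$$\mu/q\le2p_0e^{-\omega}\le\eta/2.$$

Optimality of $\hat\beta_i$ therefore gives the premise of (8), and (2) follows. $\square$

## D Proof details for Section 4

**Proof of Theorem 4.1.** If $G_P\succeq\mu I$, then $\nabla^2L_P\succeq\varphi''(B)\mu I$ on $\{\|\beta\|_1\le B\}$. The solution at $(\lambda_1,\mu')$ is within $\mu'B^2$ of optimal for the pure $\ell_1$ objective. Hence

$$\|\hat\beta(\lambda_1,\mu')-\hat\beta(\lambda_1,0)\|_1^2\le Cp\mu'/\mu.$$

With $\mu'=c\mu\gamma^2/p$, this gives $\operatorname{fat}_\gamma(\mathcal H_\mu^1)\le\operatorname{fat}_{\gamma/2}(\mathcal H_{\mu'})$. The upper bounds follow because $\log(p/(\mu'\gamma))=O(\log(p/(\mu\gamma)))$.

For the lower bounds, use (11) with $\omega'=\omega/3$, noting that $D_-(p,\omega/3)\ge D_-/3$. Round the weights as before and pad to $p$ features, without copying. Add each standard basis vector as an example with rational weight in $[\mu,2\mu]$, so that $G_P\succeq\mu I$. Since $\mu\le p^{-3}$, these examples change the loss on $\{\|\beta\|_1\le7\}$ by at most

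$$16p\mu\le16e^{-\omega/2}\le\eta/4.$$

Up to a constant, the training loss is thus within $\eta/2$ of $L_i$ on this ball. The first $p_0$ coordinates of the solution satisfy the premise of (8). So (2) holds with $\lambda_2=0$, and the proof of Theorem 3.5 applies. $\square$

**Proof of Corollary 4.2.** Choose $p$ linearly independent training rows. They form a matrix with determinant at least $2^{-bp}$ in modulus and operator norm at most $p$. Its least singular value is at least $(2^bp)^{-p}$, so $G_P\succeq2^{-b}(2^bp)^{-2p}I$. Theorem 4.1 gives the upper bound with $\omega=O(p(b+\log p))$.

For the lower bound, use (11) with $\omega'=b/2$ and pad to $p$ features. Round all features and weights toward zero to multiples of $2^{-b}$. Add the $p$ standard basis vectors once each, and complete to $2^b$ examples with zero vectors. The training matrix has full column rank.

Each $L_i$ has $O(pb)$ terms. Up to a constant, the loss on $\{\|\beta\|_1\le7\}$ has therefore changed by at most $Cpb2^{-b}$, which is at most $\eta/2$ for large $b\ge p^2$. As above, (2) holds with $\lambda_2=0$ and $N=\Omega(D_-(p,b/2))=\Omega(p\log b)$. The proof of Theorem 3.5 completes the argument. $\square$
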